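# Learning to Broadcast from Strategic Clients: When Is Layered Rate Maximization Truthful?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven layered division multiplexing (LDM), the channel gains from which the transmitter learns its layers are typically reported by the clients that will receive them. This paper asks whether a client can increase its own rate by misreporting. The question is answered for every criterion that weights clients by rank, including the expected rate, the outage rate, and the conditional value-at-risk (CVaR) rate. Empirical maximization is truthful, with no payments or verification, if and only if the cumulative weights are log-concave and the number of layers $M$ is either one or at least the number of positive weights. Thus, with enough layers, the expected and CVaR rates are both truthful criteria, although their mixtures generally are not. For the CVaR rate and any $M\ge2$, a truthful layer-pooling rule is introduced. Its optimality gap is $O(\min\{L/M,(L/M)^2\})$, where $L$ is the capacity at the largest possible gain. For large datasets, no truthful rule can improve on this order.

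## I. Introduction

With LDM, a base station (BS) superimposes several sub-messages, and each client decodes as many of them as its channel permits. Karasik, Simeone, Jang, and Shamai [1] proposed to learn the powers and rates of the layers from a dataset of channel gains. Their objective is the empirical $\beta$-CVaR rate, which averages over the weakest fraction $\beta$ of the dataset.

Downlink gains are usually measured by the clients, who have a stake in the outcome. A criterion that considers only weak clients appears to reward understating one's gain. Conversely, a client might overstate its gain to draw power away from clients weaker than itself. This work determines when such misreports are profitable, and how much rate must be given up to prevent them.

*Related Work:* The broadcast approach is developed in [2] and surveyed in [3]. For finitely many fading states and no limit on the number of layers, the optimal allocation was derived in [5] using the marginal utility functions of [4]. We use a geometric form of this solution, which involves Grenander's monotone density estimator [6]. Weighted sums of outage guarantees were recently considered in [7]. These works, like [1], take the channel statistics or samples to be genuine.

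Strategic channel reports were studied in [8], which analyzes best responses in broadcast channels, and in [9], which enforces truthfulness through payments. In learning theory, empirical risk minimization with the absolute loss is group-strategyproof when each agent controls one label [10]. The program of giving up optimality for truthfulness without payments was formulated in [11].

The closest result is the group-strategyproofness of the Nash product rule for Leontief preferences [12], [13]. Indeed, if $R(x)$ is the rate decoded at inverse gain $x$, maximizing the expected rate amounts to maximizing a product of the Leontief utilities $\min_{z\le x}e^{R(z)}$. Our positive result for the expected rate is therefore an analogue of theirs. Their model does not have the floor $e^R\ge1$, rank-dependent weights, or a limit on the number of layers. The last two features determine where truthfulness fails. To the best of our knowledge, incentives in learning an LDM allocation have not been studied before.

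*Main Contributions:*

- We characterize all rank-weighted criteria and numbers of layers for which empirical maximization is truthful. In these cases, no coalition can increase the rates of all its members either.
- For $N$ clients, we deduce that the problem posed in [1] is truthful exactly when $M=1$ or $M\ge\lceil\beta N\rceil$. In between, an arbitrarily small misreport can gain nearly $\ln(\lceil\beta N\rceil/M)$ nats.
- For every $M\ge2$, we give a truthful rule for the CVaR rate that runs in time $O(N\log N)$, and we bound its optimality gap on every dataset.
- We prove a converse for all truthful rules. It matches this bound up to an absolute constant, uniformly in $M$, $\beta$, and the signal-to-noise ratio (SNR).

*Organization:* Section II defines the problem. Section III treats exact empirical maximization, and Section IV treats truthful rules with a limited number of layers. Section V gives a numerical example, and Section VI concludes the paper. Proofs are in the Appendix.

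*Notation:* Rates are in nats unless stated otherwise. We write $(r)^+=\max\{r,0\}$, and $\mathbf 1$ denotes an indicator. An atom of a distribution function is a point at which it jumps.

## II. System Model and Problem Definition

We adopt the channel model of [1]. A single-antenna BS with power $P$ serves $N$ single-antenna clients over quasi-static channels with unit-variance Gaussian noise. Client $i$ has gain $g_i>0$, and we call $x_i=1/g_i$ its *level*. Stronger clients thus have smaller levels.

An allocation consists of power fractions $\lambda_1,\dots,\lambda_M\ge0$ with sum at most one, and thresholds $n_1\ge\dots\ge n_M>0$. In the notation of [1], $n_m=1/\|\boldsymbol s^m\|_1$. With $Q_m=P\sum_{i\ge m}\lambda_i$, layer $m$ has rate $\rho_m=\ln\frac{n_m+Q_m}{n_m+Q_{m+1}}$. Layers of rate zero are ignored. Under successive cancellation decoding, a client of level $x$ obtains the rate

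$$R(x)=\sum_{m=1}^M\rho_m\mathbf 1_{x\le n_m}.\tag{1}$$

Setting $E_m=e^{\rho_1+\dots+\rho_m}$ gives $E_{m-1}Q_m-E_mQ_{m+1}=n_m(E_m-E_{m-1})$. Summing over $m$ shows that the total power is $Q_1=\int_0^\infty(e^R-1)\,dx$. Moreover, any nonnegative rates $\rho_m$ determine nonnegative layer powers by backward recursion. We therefore identify the $M$-layer allocations with the set $\mathcal R_M$ of functions (1) that have $\rho_m\ge0$ and satisfy

$$\int_0^\infty\big(e^{R(x)}-1\big)\,dx\le P.\tag{2}$$

We also write $\mathcal R_\infty=\bigcup_M\mathcal R_M$.

The dataset consists of one reported level per client. Sort the reports as $x_{[1]}\le\dots\le x_{[N]}$, and let $\nu(x)$ be the number of reports not exceeding $x$. A *criterion* is given by weights $w_1,\dots,w_N\ge0$ with sum one. Let $K$ be the number of positive weights, and set $W_j=w_1+\dots+w_j$, with $W_0=0$. With $G(x)=W_{\nu(x)}$, the objective is

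$$V(R)=\sum_{j=1}^Nw_jR(x_{[j]})=\int R\,dG=\sum_m\rho_mG(n_m).\tag{3}$$

Equal weights give the empirical expected rate, and a single positive weight gives an empirical outage rate. The empirical $\beta$-CVaR rate, in its variational definition [1], corresponds to

$$W_j=\frac{\big(j-(1-\beta)N\big)^+}{\beta N},\qquad K=\lceil\beta N\rceil,\qquad\beta\in(0,1].\tag{4}$$

An *$M$-layer rule* maps datasets to $\mathcal R_M$. Whatever it reports, client $i$ obtains the rate $R(x_i)$ at its true level. A rule is *truthful* if no client can strictly increase this rate by misreporting, for any reports of the others. It is *group-truthful* if no nonempty coalition can misreport so as to strictly increase the rate of every member.

An *empirical maximization rule* always returns a maximizer of $V$ over $\mathcal R_M$. Lowering a threshold to the nearest atom of $G$, or deleting the layer if there is no such atom, preserves $V$ and frees power for an existing layer. Hence maximizers exist, and all their thresholds are atoms of $G$.

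## III. Empirical Rate Maximization

In this section, we first review the optimal allocation for an unrestricted number of layers. We then characterize truthfulness, allowing all levels in $(0,\infty)$.

### A. Unrestricted Number of Layers

Let $\hat G$ be the least concave majorant of $G$ on $[0,\infty)$, and let $q$ be its left derivative. For equal weights, $q$ is the Grenander estimator computed from the levels. Define

$$\mu=\max_{x\ge0}\frac{G(x)}{P+x},\tag{5}$$

and let $c$ be the largest maximizer. The following is a reformulation of [5, Props. 2 and 3].

**Proposition 1.** *Let $G$ be the distribution function of a nonzero finite measure with finite support in $(0,\infty)$. The unique maximizer of $\int R\,dG$ over $\mathcal R_\infty$ is*

$$R(x)=\ln\max\{q(x)/\mu,\,1\},\tag{6}$$

*and its thresholds are atoms of $G$. The concave function $H(x)=\int_0^xe^{R(z)}dz$ satisfies*

$$G(x)/\mu\le H(x)\le P+x.\tag{7}$$

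*The first inequality is tight at $0$, at $c$, and at every jump of $R$. The second is tight for $x\ge c$.*

*Proof:* See Appendix A.

In particular, (6) is the unique empirical maximizer whenever $M\ge K$.

### B. Characterization of Truthfulness

**Proposition 2.** *For every $N$, $P$, $M$, and criterion, the following are equivalent.*

*(a) Some $M$-layer empirical maximization rule is truthful.*

*(b) Some $M$-layer empirical maximization rule is group-truthful.*

*(c) Either $M=1$ or $M\ge K$, and, in addition,*

$$W_j^2\ge W_{j-1}W_{j+1}\qquad\text{for }1\le j<N.\tag{8}$$

*Under (c), ties can occur only for $M=1$, where it suffices to choose the largest optimal threshold.*

*Proof:* See Appendix B.

Intuitively, a client that understates its gain can reduce both the slope $q$ at its own level and the multiplier $\mu$ in (6). The first effect hurts the client and the second helps it. The log-concavity condition (8) ensures that the first effect dominates. With $1<M<K$ layers, a client can also tip the decision about which other clients receive a layer of their own.

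**Corollary 1.** *Empirical $\beta$-CVaR maximization admits a truthful rule if and only if $M=1$ or $M\ge\lceil\beta N\rceil$. Furthermore, let $\beta N$ be an integer, and let $0<\alpha<1$ satisfy $\alpha(N-\beta N-1)>(1-\alpha)\beta$. Then maximizing $\alpha$ times the $\beta$-CVaR rate plus $1-\alpha$ times the expected rate is not truthful for any $M$.*

*Proof:* The sequence (4) satisfies (8). For the mixture, the stated inequality is equivalent to the failure of (8) at $j=N-\beta N$. ∎

Condition (8) also forces the positive weights to be consecutive, since $W_j=W_{j-1}>0$ implies $W_{j+1}=W_j$. Hence a weighted sum of outage rates at separated ranks, which is an empirical counterpart of the criterion in [7], is never truthful.

## IV. Truthful Rules with a Limited Number of Layers

By Corollary 1, exact CVaR maximization can be manipulated in the practical case of a few layers and many clients. In this section, we fix the weights (4) and $M\ge2$. We assume that true and reported gains are at most $S$, and we set $L=\ln(1+SP)$. The *optimality gap* of an allocation $R\in\mathcal R_M$ on a dataset is

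$$e(R)=\max_{R^*\in\mathcal R_M}V(R^*)-V(R).\tag{9}$$

### A. Layer Pooling

The proposed rule merges the layers of (6) according to a grid of slopes that is fixed before the reports arrive. For $\sigma>0$, let $v(\sigma)$ be the largest maximizer of $G(x)-\sigma x$ over $x\ge0$. Then $\{q\ge\sigma\}=(0,v(\sigma)]$, the functions $G$ and $\hat G$ agree at $v(\sigma)$, and $v(\mu)=c$. Set

$$\delta=\frac L{M-1},\qquad\Sigma=\{\mu\}\cup\{e^{j\delta}:j\in\mathbb Z,\ e^{j\delta}>\mu\}.$$

For consecutive elements $\sigma<\sigma_+$ of $\Sigma$, we call $(v(\sigma_+),v(\sigma)]$ a *cell* if it is nonempty. The cells partition $(0,c]$. The *pooling rule* returns

$$\tilde R(x)=\ln\frac{G(b)-G(a)}{\mu(b-a)}\quad\text{on each cell }(a,b],\qquad\tilde R(x)=0\quad\text{for }x>c.\tag{10}$$

It can be computed by sorting the reports and making one convex-hull pass.

**Proposition 3.** *The pooling rule is a truthful $M$-layer rule. On every dataset,*

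$$e(\tilde R)\le\max_{R\in\mathcal R_\infty}V(R)-V(\tilde R)\le\min\left\{\frac L{M-1},\ \frac{L^2}{8(M-1)^2}\right\}.\tag{11}$$

*Proof:* See Appendix C.

### B. Optimality Gap of Arbitrary Truthful Rules

Bound (11) compares the pooling rule with an unlimited number of layers. One might hope that another truthful rule comes much closer to the best $M$-layer allocation. The next result excludes this.

**Proposition 4.** *There is an absolute constant $c_0>0$ with the following property. Fix $M\ge2$, $\beta\in(0,1]$, and $S,P>0$, and let $N$ be sufficiently large. Then every truthful $M$-layer rule returns, on some dataset, an allocation $R$ with*

$$e(R)\ge c_0\min\left\{\frac LM,\ \frac{L^2}{M^2}\right\}.\tag{12}$$

*The same bound holds for the expected gap of any lottery over truthful rules.*

*Proof:* See Appendix D.

For large datasets, the worst-case cost of truthfulness is therefore zero for $M=1$ and $\Theta(\min\{L/M,L^2/M^2\})$ for every $M\ge2$. In particular, exact maximization with a fixed $M\geq2$ can be manipulated at every SNR.

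## V. Numerical Results

Consider the expected rate with $P=20$ dB and three clients of levels $0.4$, $4.5$, and $20$. For $M=2$, Proposition 1 gives the best allocation for each pair of thresholds. Placing the thresholds at clients $\{1,3\}$, $\{1,2\}$, and $\{2,3\}$ yields $e^{3V}\approx1666.0$, $1664.7$, and $815.6$, respectively. If client 1 reports $0.42$, understating its gain by about $0.2$ dB, these values become $1589.9$, $1593.2$, and $815.6$. The resulting rates, in bits per channel use, are as follows.

| $M$ | Report of client 1 | Client 1 | Client 2 | Client 3 |
|---|---|---|---|---|
| 2 | $0.40$ (true) | 6.64 | 2.03 | 2.03 |
| 2 | $0.42$ | 6.96 | 3.68 | 0 |
| 3 | $0.40$ (true) | 6.64 | 3.29 | 1.37 |
| 3 | $0.42$ | 6.57 | 3.29 | 1.37 |

With two layers, the misreport is profitable and disconnects the weakest client. With three layers, it is unprofitable, in agreement with Proposition 2. As for the pooling rule, for $SP=20$ dB and $M=6$, bound (11) is below $0.16$ bits for every $\beta$ and every dataset.

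## VI. Conclusion

We have determined when an LDM allocation can be optimized over channel gains reported by self-interested clients. Exact maximization requires log-concave cumulative weights, together with either one layer or as many layers as positive weights. For the CVaR rate with other numbers of layers, pooling is truthful and has an order-optimal worst-case gap on large datasets. Our converse uses compactness and does not give a numerical value of $c_0$. The sharp constant, the behavior of pooling under coalitions, and the case of multiple transmit antennas remain open.

## Appendix

### A. Proof of Proposition 1

The line $\mu(P+x)$ majorizes $G$, and hence $\hat G$, and it touches both at $c$. Therefore $q\ge\mu$ on $(0,c]$ and $q\le\mu$ beyond $c$. For $R$ in (6), it follows that $H=\hat G/\mu$ on $[0,c]$ and $H(x)=P+x$ for $x\ge c$. Thus (7) holds, and (2) holds with equality. Each jump of $R$ is a corner of $\hat G$ in $(0,c]$, and hence an atom of $G$ at which $G=\hat G$.

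By (3) and (7), any $R'\in\mathcal R_\infty$ satisfies

$$V(R')\le\mu\sum_m\rho'_mH(n'_m)=\mu\int R'e^R\,dx,$$

with equality for $R'=R$. Consequently,

$$V(R')-V(R)\le\mu\int(R'-R)e^R\,dx\le\mu\int\big(e^{R'}-e^R\big)\,dx\le0.$$

The middle inequality is strict unless $R'=R$. ∎

### B. Proof of Proposition 2

Clearly (b) implies (a). Parts 1 and 2 below show that (c) implies (b), and Parts 3 and 4 show that (a) implies (c). Primes denote quantities computed after a misreport.

Let $d=\nu'-\nu$. We have $d\ge0$ to the left of all the coalition's true levels, and $d\le0$ from the largest of these levels onward. Moreover, $d(x)\le d(y)$ whenever $x\le y$ and no member has its true level in $(x,y]$.

Under (8), for each integer $t\geq0$, the ratio $W_{j-t}/W_j$ is nondecreasing in $j$ once it is positive. Hence, if $x\le y$, $d(x)\le d(y)\le0$, and $G'(x)>0$, then

$$\frac{G'(y)}{G(y)}\ge\frac{W_{\nu(y)+d(x)}}{W_{\nu(y)}}\ge\frac{G'(x)}{G(x)}.\tag{13}$$

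*1) Sufficiency for $M=1$:* Let $C(n)=\ln(1+P/n)$. The rule sends one layer of rate $C(n)$, where $n$ is the largest maximizer of $G(n)C(n)$. Suppose that all members of a coalition gain, so that $n'\ne n$.

If $n'>n$, their levels lie in $(n,n']$, and so $d(n)\ge0\ge d(n')$. This gives

$$G'(n')C(n')\le G(n')C(n')<G(n)C(n)\le G'(n)C(n),$$

contradicting the optimality of $n'$. If $n'<n$, their levels are at most $n'$, and so $d(n')\le d(n)\le0$. By (13),

$$G'(n')C(n')\le\frac{G'(n)}{G(n)}\,G(n')C(n')\le G'(n)C(n).$$

This contradicts the choice of $n'$ as the largest maximizer.

*2) Sufficiency for $M\ge K$:* The rule is (6). Suppose that all members of a coalition gain. Write $\{R'>R\}$ as a union of maximal intervals $(a_1,b_1],\dots,(a_J,b_J]$, ordered from left to right. These intervals contain the true levels of all members, so

$$d(a_1)\ge0,\qquad d(a_{j+1})\ge d(b_j),\qquad d(b_J)\le0.$$

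Both allocations are nonincreasing. Hence each $a_j$ is zero or a jump of $R$, and each $b_j$ is a jump of $R'$. Define $f=G'/\mu'-G/\mu$. By Proposition 1,

$$f(a_j)\le(H'-H)(a_j)<(H'-H)(b_j)\le f(b_j).\tag{14}$$

We first show that $\mu'<\mu$. The first index $j$ with $d(b_j)\le0$ has $d(a_j)\ge0$. For this index,

$$0\le G'(b_j)-G'(a_j)\le G(b_j)-G(a_j).$$

This is compatible with $f(b_j)>f(a_j)$ only if $\mu'<\mu$.

Next, call $[b_j,a_{j+1}]$, for $j<J$, and $[b_J,\infty)$ the *gaps*. If $f(b_j)>0$, then $f(y)>0$ for every $y$ in the gap starting at $b_j$. Indeed, $G'(y)\ge G'(b_j)>0$. If $d(y)\ge0$, the claim follows from $G'(y)\ge G(y)$ and $\mu'<\mu$. Otherwise it follows from (13) with $x=b_j$. Since $d(a_1)\ge0$ gives $f(a_1)\ge0$, induction using (14) shows that $f(a_j)\ge0$ for all $j$ and that $f>0$ on every gap.

On the other hand, Proposition 1 gives

$$f(c)\le H'(c)-H(c)\le0.$$

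So $c$ is not in a gap. It is not in any $(a_j,b_j]$, because there $H'-H>(H'-H)(a_j)\ge f(a_j)\ge0$. It is not equal to $a_1$, because $d(c)\ge0$ would give $f(c)>0$. Hence $c<a_1$. This is impossible, since $a_1$ is zero or a jump of $R$, and $R$ vanishes beyond $c$.

*3) Necessity of (8):* Suppose that (8) fails at $j$. Then $W_{j-1}>0$, and

$$0<p:=W_j/W_{j+1}<p':=W_{j-1}/W_j\le1.$$

Place $j$ clients at level $a$, one client at $b>a$, and any others at a level $X>b$. Let one client at $a$ report $X$. This changes $G(a)/G(b)$ from $p$ to $p'$.

For $M=1$, choose $a$ and $b$ with $p<C(b)/C(a)<p'$, and take $X$ large. The unique optimal threshold changes from $b$ to $a$, so the client's rate increases from $C(b)$ to $C(a)$.

For $M\ge2$, choose $b$ with $p(P+b)<P$, then $a<pb$, and then $X$ so large that $c,c'\le b$. On both datasets, (6) has at most two layers and is therefore the unique maximizer over $\mathcal R_M$. We have $q(a)=G(a)/a$ and $q'(a)=G'(a)/a$, so

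$$e^{R(a)}=\frac{p(P+b)}a<\frac{\min\{P+a,\ p'(P+b)\}}a=e^{R'(a)}.$$

*4) Necessity of the condition on $M$:* Assume (8) and $2\le M<K$. The positive weights are then $w_{s+1},\dots,w_{s+K}$ for some $s$. Form $M+1$ groups, ordered from strongest to weakest. Group 1 has $s+1$ clients, groups $2,\dots,M$ have one client each, and group $M+1$ has the rest. Their total weights $u_1,\dots,u_{M+1}$ are positive.

Give group $l$ the level $y_l=Pe^{-Tz_l}$, where $T$ is large, $z_{M+2}=0$, and

$$u_l(z_l-z_{l+1})=\begin{cases}3,&l<M,\\1,&l=M,\\\zeta,&l=M+1,\end{cases}\qquad\zeta\in[1/2,2].$$

A maximizer over $\mathcal R_M$ has thresholds only at atoms, and it omits some $y_l$. Let $G_l$ be obtained by moving the mass at $y_l$ to $y_{l+1}$, or by deleting it if $l=M+1$. Allocations whose thresholds are among the remaining atoms have the same value under $G$ and $G_l$. The best of them is therefore the allocation $R_l$ given by Proposition 1 for $G_l$. Let $V_l$ denote its value.

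For large $T$, every atom of $G_l$ is a corner of its majorant, and the maximizer $c_l$ in (5) is the last atom. An atom of mass $u$ at $y$, with preceding atom $y^-$ (or $y^-=0$ if there is none), thus receives

$$R_l(y)=\ln\frac{u\,(P+c_l)}{G_l(c_l)\,(y-y^-)}.\tag{15}$$

It follows that, uniformly in $\zeta$,

$$V_l=T\Big(\sum_iu_iz_i-u_l(z_l-z_{l+1})\Big)+O(1).$$

Both $V_M$ and $V_{M+1}$ exceed all the other values, and their difference changes sign between $\zeta=1/2$ and $\zeta=2$. Choose $\zeta$ so that they are equal. By (15), for large $T$,

$$\frac{\partial(V_{M+1}-V_M)}{\partial y_{M-1}}=\frac{u_M}{y_M-y_{M-1}}-\frac{u_M+u_{M+1}}{y_{M+1}-y_{M-1}}>0$$

and

$$R_{M+1}(y_{M-1})-R_M(y_{M-1})=\ln\frac{P+y_M}{(1-u_{M+1})(P+y_{M+1})}>0.$$

Now move the true level of group $M-1$ slightly below $y_{M-1}$. The unique maximizer then omits $y_M$. Let one member of this group report a level slightly above $y_{M-1}$. The whole mass $u_{M-1}$ moves with this report, since any other members occupy ranks of zero weight. The unique maximizer now omits $y_{M+1}$. The client decodes the layer at its reported level, so by continuity it gains.

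As the perturbation vanishes and $T\to\infty$, the gain tends to $-\ln(1-u_{M+1})$. For the weights (4), this is at least $\ln(K/M)$. ∎

### C. Proof of Proposition 3

*1) Feasibility and gap:* Let $R$ and $H$ be as in Proposition 1. The function $\tilde H(x)=\int_0^xe^{\tilde R}$ interpolates $H$ linearly on each cell and equals $H$ beyond $c$. It is therefore concave, and $\tilde R$ satisfies (2). On the cell defined by $\sigma<\sigma_+$, both $q$ and its average $\mu e^{\tilde R}$ lie in $[\sigma,\sigma_+)$.

All thresholds of $R$ are at least $1/S$, so (2) gives $R\le L$ and hence $q\le\mu e^L$. Exactly $M$ elements of $\Sigma$ are at most $\mu e^L$. Thus there are at most $M$ cells, and $\tilde R\in\mathcal R_M$.

On a cell $(a,b]$, let $\mathbb E$ denote expectation under the density $q/(G(b)-G(a))$. Since $e^R=q/\mu$ there, we have $\mathbb Ee^{-R}=e^{-\tilde R}$. Also, $G=\hat G$ at $a$, at $b$, and at the jumps of $R$. Therefore

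$$\int_{(a,b]}(R-\tilde R)\,dG=\big(G(b)-G(a)\big)\ln\mathbb E\,e^{-(R-\mathbb ER)}.$$

For a zero-mean variable $Y$ confined to an interval of length $\delta$, Hoeffding's lemma [14] gives $\ln\mathbb Ee^Y\le\delta^2/8$, and trivially $\ln\mathbb Ee^Y\le\delta$. Summing over the cells proves (11).

For truthfulness, let a client of level $x$ report $y\ne x$. We may assume that $x\le c'$, since otherwise it receives nothing. Let $(a',b']$ be the new cell containing $x$, defined by $\sigma'<\sigma'_+$. In both cases below we will have $x\le c$, and $(a,b]$ will denote the original cell containing $x$, defined by $\sigma<\sigma_+$.

*2) The case $y<x$:* The weights (4) are nondecreasing. Hence $G'-G$ is nonnegative and nondecreasing on $[0,x)$, and it vanishes on $[x,\infty)$. In particular, $v'(\tau)\ge x$ implies $v(\tau)=v'(\tau)$. Moreover,

$$\mu\le\mu'=G(c')/(P+c')\le\mu.$$

Thus $\Sigma'=\Sigma$, $c=c'\ge x$, and $\sigma'\le\sigma$. If $\sigma'<\sigma$, then $\mu e^{\tilde R'(x)}<\sigma'_+\le\sigma\le\mu e^{\tilde R(x)}$, as required.

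If $\sigma'=\sigma$, then $b'=b$. We also have $a'\ge a$, since otherwise

$$G'(a)-G'(a')\ge G(a)-G(a')\ge\sigma_+(a-a'),$$

contradicting $a'=v'(\sigma_+)$. Let $\ell$ be the line through $(a,G(a))$ and $(b,G(b))$. Its slope is below $\sigma_+$, so

$$G'(a')\ge G'(a)+\sigma_+(a'-a)\ge\ell(a'),\qquad G'(b)=\ell(b).$$

The chord of $G'$ over $[a',b]$ is thus no steeper than $\ell$, which gives $\tilde R'(x)\le\tilde R(x)$.

*3) The case $y>x$:* Now $G'\le G$, with equality outside $[x,y)$. Hence $\mu'\le\mu$, and $v(\tau)<x$ implies $v'(\tau)=v(\tau)$. If $c<x$, we would have $\mu'=\mu$ and $c'=c<x$. So $x\le c$.

The grid point $\sigma_+$ belongs to $\Sigma'$, and $v'(\sigma_+)=a<x$. Consequently, $\sigma'\le\sigma$ and

$$\tilde H'(a)=G(a)/\mu'\ge H(a).$$

Let $\omega=1/(\beta N)$. Since $G'(b')\ge\sigma'b'>0$, the weights (4) give

$$G(z)-G'(z)=\omega\mathbf 1_{z<y}\qquad\text{for all }z\ge b'.$$

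It follows that $b'\ge b$. Otherwise, $G'(b)-G'(b')\ge G(b)-G(b')\ge\sigma'(b-b')$, contradicting $b'=v'(\sigma')$.

We claim that $\tilde H'(b')=G'(b')/\mu'\le H(b')$. If $\mu'=\mu$, this follows from $G'\le G$ and (7). If $b'\ge c$, it follows from $G'(b')/\mu'\le P+b'=H(b')$. In the remaining case, $\mu'<\mu$ and $b'<c$. Then $G'(c)<G(c)$, so $c<y$, and

$$\frac{\mu'}\mu\ge\frac{G'(c)}{G(c)}=1-\frac\omega{G(c)}\ge1-\frac\omega{G(b')}=\frac{G'(b')}{G(b')}.$$

The claim again follows from (7). Finally, concavity of $\tilde H'$ and of $H$ yields

$$e^{\tilde R'(x)}\le\frac{\tilde H'(b')-\tilde H'(a)}{b'-a}\le\frac{H(b')-H(a)}{b'-a}\le\frac{H(b)-H(a)}{b-a}=e^{\tilde R(x)}.\qquad∎$$

### D. Proof of Proposition 4

We construct a small block of levels with two optimal layerings, between which no truthful rule can choose correctly. We then stack copies of the block and average over their states, as in Assouad's method [15].

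*1) Two blocks:* We use a *fine* block for small $L/M$ and a *coarse* block for large $L/M$. Each has masses $\boldsymbol a$, normalized target rates $\boldsymbol z$, an intended number of layers $p$, a price per layer $\xi$, and two vectors $\boldsymbol r^\pm$.

| Block | $\boldsymbol a$ | $\boldsymbol z$ | $p$ | $\xi$ | $\boldsymbol r^-$ | $\boldsymbol r^+$ |
|---|---|---|---|---|---|---|
| Fine | $(7,7,1)$ | $(12,8,0)$ | 2 | 36 | $(10,10,0)$ | $(12,7,7)$ |
| Coarse | $(9,2,7,4,8)$ | $(21,19,12,8,0)$ | 3 | 50 | $(19,19,8,8,0)$ | $(21,12,12,0,0)$ |

Let $D(\boldsymbol r)=r_3-r_1$. In both blocks, $r_1^+>r_1^-$ and $D(\boldsymbol r^+)-D(\boldsymbol r^-)\ge2$.

In this appendix, $\delta>0$ is a scale to be chosen below. Set $h=\min\{\delta,\delta^2\}$ and $\phi_\delta(t)=(e^{\delta t}-1-\delta t)/h$. This function is convex and nonnegative, vanishes at zero, and is at least $1/e$ at $\pm1$. Therefore

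$$\phi_\delta(t)\ge(|t|-1)/3.\tag{16}$$

Let $\kappa(\boldsymbol r)$ be the number of distinct entries of $\boldsymbol r$ in $(-100,100)$, and define

$$\Psi_\delta(\boldsymbol r)=\sum_la_l\,\phi_\delta(r_l-z_l)+\xi\big(\kappa(\boldsymbol r)-p\big).$$

For the fine block, we consider $\delta\to0$, and define $\Psi$ by replacing $\phi_\delta(t)$ with $t^2/2$. For the coarse block, we consider $\delta\to\infty$, and replace it with $-t$ for $t\le0$ and $+\infty$ for $t>0$. The functions $\kappa$ and $\Psi$ are lower semicontinuous. In the respective limits, $\liminf\Psi_\delta(\boldsymbol r_\delta)\ge\Psi(\boldsymbol r)$ whenever $\boldsymbol r_\delta\to\boldsymbol r$.

We check that $\boldsymbol r^-$ and $\boldsymbol r^+$ are the only minimizers of $\Psi$. Denote the minimum by $\Psi^*$, and call the sum over $l$ the *cost*.

- *Fine block.* For a given partition of the entries, the optimal values are the weighted means. The least costs with at most $1,2,3$ distinct values are $224/3$, $28$, and $0$. The three partitions into two parts cost $28$, $28$, and $63$, the first two being attained at $\boldsymbol r^\pm$. An entry outside $(-100,100)$ costs at least $88^2/2$. Adding the layer price gives $\Psi^*=28$, attained only at $\boldsymbol r^\pm$.
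- *Coarse block.* An optimal set of values is a subset of $\{z_l\}$ containing $0$, and each $r_l$ is the largest available value not exceeding $z_l$. The least costs with at most $1,\dots,5$ values are $343,127,46,14,0$. With three values, the nonzero pairs $\{8,12\}$, $\{8,19\}$, $\{8,21\}$, $\{12,19\}$, $\{12,21\}$, $\{19,21\}$ cost $95,46,50,50,46,116$. An entry outside $(-100,100)$ costs at least $238$. Adding the layer price gives $\Psi^*=46$, attained only at $\boldsymbol r^\pm$.

*2) A local inequality:* We claim that there are absolute constants $\epsilon\in(0,1/4)$ and $0<\delta_0<1<\delta_1$ such that

$$\Psi_\delta(\boldsymbol r)+\epsilon D(\boldsymbol r)+\Psi_\delta(\boldsymbol r')-\epsilon D(\boldsymbol r')>2\Psi^*-\epsilon\qquad\text{whenever }r'_1\le r_1,\tag{17}$$

for the fine block with $\delta\le\delta_0$ and for the coarse block with $\delta\ge\delta_1$.

By (16), all violating pairs lie in a fixed bounded set, and the same holds with $\Psi$ in place of $\Psi_\delta$. Suppose that (17) fails for $\Psi$ along a sequence $\epsilon\to0$. Each violating pair has $D(\boldsymbol r')-D(\boldsymbol r)\ge1$, because $\Psi\ge\Psi^*$. By lower semicontinuity, a limit point of these pairs consists of two minimizers. It must then be $(\boldsymbol r^-,\boldsymbol r^+)$, which contradicts $r'_1\le r_1$.

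We can thus fix $\epsilon$ such that (17) holds for $\Psi$ in both blocks. If it failed for $\Psi_\delta$ along a sequence $\delta\to0$ or $\delta\to\infty$, respectively, a limit point would violate it for $\Psi$. This proves the claim. We may decrease $\delta_0$ further in Part 5.

*3) Stacking the blocks:* Let $\delta=L/(1200M)$, and replace this value by $\delta_0$ if it lies in $(\delta_0,\delta_1)$. Use the corresponding block. Note that $h$ is at least an absolute constant times $\min\{L/M,L^2/M^2\}$.

If $M\le p$, set $J=1$ and $A=0$. Otherwise, write $M=pJ+A$ with $1\le A\le p$. Set $b_j=200\delta j$, except that $b_1=0$ in the *exceptional case* $M=2$, $p=3$. Create the following atoms.

- For each $j\le J$, take a copy of the block, with masses $a_l$ and target rates $b_j+\delta z_l$.
- For each $J<j\le J+A$, take a single *anchor*, with mass $10J$ and target rate $b_j$.

List all atoms in order of decreasing target rate, and denote their masses and targets by $\alpha_i$ and $t_i$. Then $Z:=\sum_i\alpha_i\le60J$, $\alpha_1\ge Z/6$, and $t_1\le200\delta M\le L/6$. Define their levels by $y_0=0$ and

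$$y_i-y_{i-1}=\gamma\alpha_ie^{-t_i},\qquad\text{where }\gamma\sum_i\alpha_i(1-e^{-t_i})=P.$$

All gains are at most $S$, because $P/y_1\le6(e^{t_1}-1)\le e^{6t_1}-1\le SP$. By monotonicity and (2), every allocation satisfies

$$\sum_i\alpha_ie^{R(y_i)-t_i}\le Z.\tag{18}$$

Conversely, any nonincreasing, nonnegative values $R(y_i)$ satisfying (18) define an allocation that is constant on each $(y_{i-1},y_i]$ and zero beyond the last atom.

For a sign vector $\boldsymbol s\in\{-1,1\}^J$, move the signed mass $s_j\epsilon h/\delta$ from the first to the third atom of block $j$. All masses remain positive. Let $V_{\boldsymbol s}(R)$ be the average of $R$ under the resulting masses, and let $\boldsymbol r^j$ list the values of $(R-b_j)/\delta$ at the atoms of block $j$. Then

$$\Lambda_{\boldsymbol s}(R):=\sum_i\alpha_it_i-ZV_{\boldsymbol s}(R)=\sum_i\alpha_i\big(t_i-R(y_i)\big)-\epsilon h\sum_{j=1}^Js_jD(\boldsymbol r^j).$$

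*4) A bound for every allocation:* Let $R\in\mathcal R_M$. By (18), the first sum on the right is at least $h\sum_i\alpha_i\phi_\delta\big((R(y_i)-t_i)/\delta\big)$.

The windows $(b_j-100\delta,b_j+100\delta)$ are disjoint. Suppose that $B$ anchors have rates outside their own windows. By (16), each of them contributes at least $\xi h$ to the last sum. Outside the exceptional case, no window contains zero. Since $R$ takes at most $M$ nonzero values, we get $\sum_j\kappa(\boldsymbol r^j)+A-B\le M$, that is,

$$\sum_{j=1}^J\big(\kappa(\boldsymbol r^j)-p\big)\le B.$$

This also holds in the exceptional case, where $R$ takes at most three values in total. We conclude that

$$\Lambda_{\boldsymbol s}(R)\ge h\sum_{j=1}^J\Big[\Psi_\delta(\boldsymbol r^j)-s_j\epsilon D(\boldsymbol r^j)\Big].\tag{19}$$

*5) Comparison allocations:* Define $R^{\boldsymbol s}$ by giving each anchor its target rate, and giving block $j$ the rates $b_j+\delta r_l^{s_j}-\eta_j$. For the coarse block, take $\eta_j=0$. No rate then exceeds its target, so (18) holds. For the fine block, take

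$$\eta_j=\ln\Big(\frac1{15}\sum_la_le^{\delta(r_l^{s_j}-z_l)}\Big)=\frac{28}{15}\delta^2+O(\delta^3),$$

so that (18) holds with equality. If $\delta_0$ is small enough, then in both cases $R^{\boldsymbol s}\in\mathcal R_M$ and

$$\Lambda_{\boldsymbol s}(R^{\boldsymbol s})\le h\sum_{j=1}^J\Big[\Psi^*+\frac\epsilon4-s_j\epsilon D(\boldsymbol r^{s_j})\Big].\tag{20}$$

The average of (20) over uniform $\boldsymbol s$ is at most $hJ(\Psi^*-3\epsilon/4)$.

*6) Using truthfulness:* We now realize the masses by datasets. For each block $j$, designate $\lfloor2\beta N\epsilon h/(\delta Z)\rfloor$ clients. They are located at its first atom if $s_j=-1$ and at its third atom if $s_j=1$. At every atom, place a further $\lfloor\beta N\alpha/Z\rfloor$ clients, where $\alpha$ is the smallest mass of that atom over all $\boldsymbol s$. Place all remaining clients at $y_1$.

By (4), the resulting $G$ is uniformly within $O(M/(\beta N))$ of the intended distribution function. Since $R(y_1)\le L$, the objective of the dataset differs from $V_{\boldsymbol s}$ by $O(ML/(\beta N))$, uniformly over allocations.

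Fix a truthful rule, a block $j$, and all signs other than $s_j$. Change $s_j$ from $-1$ to $1$ by moving the designated clients one at a time, as in the partial group-strategyproofness argument of [16]. Each move is a possible misreport by a client whose true level is the first atom of block $j$. The rate at that atom therefore never increases. Hence the rule's vectors $\boldsymbol r^j$ before and after the change satisfy the hypothesis of (17).

Pairing the sign vectors in this way for each $j$ in (19), we find that the average of $\Lambda_{\boldsymbol s}$ at the rule's output is at least $hJ(\Psi^*-\epsilon/2)$. Comparing with (20), the average optimality gap of the rule is at least

$$\frac{hJ\epsilon}{4Z}-O\Big(\frac{ML}{\beta N}\Big)\ge\frac{\epsilon h}{480}$$

for sufficiently large $N$. This proves (12). The family of datasets does not depend on the rule, so the bound extends to lotteries by averaging. ∎

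## References

[1] R. Karasik, O. Simeone, H. Jang, and S. Shamai, "Learning to broadcast for ultra-reliable communication with differential quality of service via the conditional value at risk," arXiv:2112.02007, 2021.

[2] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[3] A. Tajer, A. Steiner, and S. Shamai, "The broadcast approach in communication networks," arXiv:2101.07173, 2021.

[4] D. N. C. Tse, "Optimal power allocation over parallel Gaussian broadcast channels," in *Proc. IEEE ISIT*, 1997.

[5] J. W. Yoo, T. Liu, S. Shamai, and C. Tian, "Worst-case expected-capacity loss of slow-fading channels," arXiv:1208.4790, 2012.

[6] U. Grenander, "On the theory of mortality measurement, Part II," *Skand. Aktuarietidskr.*, vol. 39, 1956.

[7] A. Farzaneh and O. Simeone, "Risk-averse decision making with multi-level reliability guarantees," arXiv:2609.11524, 2026.

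[8] Y. Su and M. van der Schaar, "A simple characterization of strategic behaviors in broadcast channels," arXiv:0709.2445, 2007.

[9] J. Deng, R. Zhang, L. Song, Z. Han, and B. Jiao, "Truthful mechanisms for secure communication in wireless cooperative system," arXiv:1307.7822, 2013.

[10] O. Dekel, F. Fischer, and A. D. Procaccia, "Incentive compatible regression learning," *J. Comput. Syst. Sci.*, vol. 76, pp. 759–777, 2010.

[11] A. D. Procaccia and M. Tennenholtz, "Approximate mechanism design without money," in *Proc. ACM EC*, 2009.

[12] F. Brandt, M. Greger, E. Segal-Halevi, and W. Suksompong, "Coordinating charitable donations with Leontief preferences," arXiv:2305.10286, 2023.

[13] F. Brandt, M. Greger, E. Segal-Halevi, and W. Suksompong, "Optimal budget aggregation with star-shaped preference domains," arXiv:2402.15904, 2024.

[14] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

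[15] P. Assouad, "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris Sér. I*, vol. 296, 1983.

[16] P. Lu, X. Sun, Y. Wang, and Z. A. Zhu, "Asymptotically optimal strategy-proof mechanisms for two-facility games," in *Proc. ACM EC*, 2010.
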